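# PAN: The Exact Cost of Estimating the Threshold of a Population without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Psychophysical experiments are often run to find a stimulus that a fraction $q$ of a population perceives with probability at least $\mu$. We determine the minimax error of this problem, up to absolute constants, when the observers have arbitrary non-decreasing response functions drawn from an arbitrary distribution. With $T$ trials in total, $n$ observers and at most $m$ trials per observer, the error averaged over the target $(\mu,q)$ is of order
$$\frac{\log T}{\sqrt T}+\frac1{\sqrt n}+\frac1{\sqrt{m\log(eT/m)}}+\frac1m .$$
When $n$ and $m$ are unconstrained, accuracy $\varepsilon$ thus costs $\varepsilon^{-2}\log^2(1/\varepsilon)$ trials, barely more than the threshold of a single observer. Designs that give every observer the same number of trials need $\varepsilon^{-4}/\log(1/\varepsilon)$. The upper bound is attained by a new algorithm, PAN (Percentiles by Adaptive Nesting), which never estimates an individual threshold. PAN also returns a confidence interval that is valid for every population and every target, and whose average length has the order above.

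## 1 Introduction

In the Threshold Estimation Problem (TEP), an agent presents stimuli to one observer, who detects the stimulus $s$ with an unknown non-decreasing probability $\psi(s)$. The agent looks for the stimulus at which $\psi$ crosses a given level $\mu$. Audiffren (ZOOM) solves this problem without a parametric model. Under a condition on the Dini derivatives of $\psi$, his algorithm has regret $\mathcal O(\sqrt{\log T\log\log T/T})$, against a lower bound of order $1/\sqrt T$.

Several applications that motivate the TEP concern populations. A compression method should be transparent to a prescribed share of its users (H. Wang et al., 2017). A diagnostic test compares a patient with a percentile of the healthy population. In both cases one needs a quantile of the individual thresholds, and one must decide how many observers to recruit and how long to test each of them.

The usual design runs a threshold procedure of fixed length on each observer. It takes about $\varepsilon^{-2}$ observers and $\varepsilon^{-2}$ trials for each, which is the square of the cost of the TEP. The single-observer theory also gives no guarantee for it. The Dini condition is motivated by the almost everywhere differentiability of monotone functions, but its constants depend on $\psi$ and can be arbitrarily bad across a population.

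**Contributions.** We solve the population problem assuming monotonicity only.

- We introduce PAN, and prove that it attains the rate in the abstract with a distribution-free confidence interval (Theorem 2). The rate holds on average over targets for every population, and at each fixed target where a population analogue of the Dini condition holds.
- We prove a matching lower bound for all $(T,n,m)$ and all adaptive strategies (Theorem 3). It uses linear response functions of known slope, so knowing this model would improve the error by a constant factor only.
- We deduce that the best equal-session design has error of order $(T\log T)^{-1/4}$, against $\log T/\sqrt T$ for PAN (Corollary 4).

## 2 The Population Threshold Estimation Problem

**Notation.** Let $\mathbb I=[0,1]$. A *response function* is a non-decreasing, right-continuous $\psi:\mathbb I\to[0,1]$. A *population* $\Pi$ is any probability distribution on response functions. For a *target* $(\mu,q)\in(0,1)^2$, let
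$$H(s)=\Pi\big(\psi(s)\ge\mu\big),\qquad s_*=\inf\{s\in\mathbb I: H(s)\ge q\},$$
with $\inf\emptyset=1$. Thus $s_*$ is the $q$-quantile of the individual thresholds $\inf\{s:\psi(s)\ge\mu\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The observers $\psi_1,\psi_2,\dots$ are drawn independently from $\Pi$. The agent knows the target but not $\Pi$. In each round she chooses an observer $i$ and a stimulus $s$, using the past and her own randomness, and receives an independent Bernoulli response of mean $\psi_i(s)$. She may return to earlier observers. On every run she must use at most $T$ trials, at most $n$ observers, and at most $m$ trials per observer. The last constraint models fatigue.

We take $T\ge2$ and $\max(n,m)\le T\le nm$, since otherwise one of the budgets can be lowered at no cost. The agent returns $\hat s$, and the risk of her strategy is
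$$\mathcal R(\Pi)=\int_0^1\!\!\int_0^1\mathbb E|\hat s-s_*|\,d\mu\,dq .$$
Each target in this integral is a separate experiment. We write
$$\varepsilon_*=\frac{\log T}{\sqrt T}+\frac1{\sqrt n}+\frac1{\sqrt{m\log(eT/m)}}+\frac1m. \tag{1}$$

### 2.1 Smoothness of the population

No uniform rate exists at a fixed target. The populations $\psi\equiv\mu$ and $\psi\equiv\mu-\delta$ have $s_*=0$ and $s_*=1$, and they become indistinguishable as $\delta\to0$. One must therefore either average over targets, as in $\mathcal R$, or impose a condition at the target. For the second option we use the following.

**Assumption 1.** There are $a,A>0$ such that, for all $s\in\mathbb I$ and $u>0$,
$$|H(s)-q|\ge a|s-s_*|,\qquad \Pi\big(|\psi(s)-\mu|\le u\big)\le Au .$$

Appendix A relates this to the Dini condition. It is used only in Theorem 2(iii), and PAN does not know $a$ or $A$.

## 3 Related Works

**Threshold estimation.** Besides ZOOM and DOS (Audiffren, 2021), the single-observer problem is studied as noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2023) and as stochastic root finding (Yu et al., 2025). Baker et al. (2021) examine the trade-off between participants and trials through power calculations.

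**Populations of coins.** At a fixed stimulus an observer is a coin of random bias, and estimating $H(s)$ is a nested simulation problem. Under a bounded-density condition, Giles and Haji-Ali (2019) estimate such probabilities at cost $\varepsilon^{-2}\log^2(1/\varepsilon)$, and combine their estimator with root finding to obtain quantiles. The closest minimax result is arXiv:2612.41514. It obtains the rate $\log T/\sqrt T$ for the distribution function at a fixed point, over a class of densities. The first term of (1) is therefore known for that problem.

Y. Wang et al. (2022) obtain a cost of about $\varepsilon^{-2.5}$ for the median, over a class restricted only in a shrinking neighborhood of the median. Lee and Valiant (2021) treat coins separated by a known gap. For the whole distribution of biases, the terms $1/m$ and $1/\sqrt{m\log n}$ appear in Tian et al. (2017) and Vinayak et al. (2019), and arXiv:2612.50815 studies joint limits on subjects and observations.

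Compared with these works, we allow an unknown response function for each observer, remove all density and gap conditions, and obtain the exact rate under the three budgets together. Our search over stimuli loses only a constant factor, and our interval is valid unconditionally.

**Borrowed techniques.** Our sessions combine the adaptive levels of Giles and Haji-Ali (2019) with the randomized telescoping of Rhee and Glynn (2015). Polynomial approximation and moment matching are used in the manner of Lepski et al. (1999). Relaxing confidence as the budget is spent follows MOSS (Audibert and Bubeck, 2009), as does the second decision rule of ZOOM. In the lower bound, the accounting of information per coin is in the spirit of Lee and Valiant (2021), and the smooth prior comes from the van Trees inequality (Gill and Levit, 1995). Perturbations at many scales around one point are also used by Nguyen (2027).

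## 4 Contributions

We describe PAN in Section 4.1 and state the bounds in Sections 4.2 and 4.3. Complete proofs are in the appendices.

### 4.1 PAN

PAN keeps an interval of stimuli, draws a stimulus in it, and asks fresh observers whether $H(s)$ is above or below $q$. Each observer sees one stimulus only. Those who are clearly above or below $\mu$ tend to be dismissed early.

#### 4.1.1 Parameters and prices

The longest sessions end with a *closing block*, which brackets the indicator $\mathbf 1\{\psi(s)\ge\mu\}$ in expectation.

**Lemma 1 (Closing block).** There is an absolute constant $C_1>0$ with the following property. For all integers $k,b\ge1$, one can compute randomized statistics $U^-,U^+$ from $\mu$ and $4kb$ responses of unknown mean $p$ such that, with $\sigma=\mathbf 1\{p\ge\mu\}$ and $y=\sqrt b\,|p-\mu|$,
$$\mathbb EU^-\le\sigma\le\mathbb EU^+,\qquad \mathbb E(U^+-U^-)\le\frac{Ce^{-y^2/3}}{1+k^2\min(y,1)^2},\qquad \mathbb E(U^\pm-\sigma)^2\le e^{C_1k-y^2/3}.$$

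If $m<6$, PAN returns the interval $\mathbb I$ and its midpoint. Otherwise let
$$k=\max\Big\{1,\Big\lfloor\frac{\min(m,\log(T/m))}{2C_1+6}\Big\rfloor\Big\},\qquad w=\sqrt{T/n},\qquad D=e^{C_1k}m,$$
and let $b=4^J$ be the largest power of $4$ with $6kb\le m$. Note that $1\le w^2\le m$.

PAN manages its budgets through *prices*. Recruiting an observer has price $w^2$, an ordinary trial has price $1$, and a closing block has price $D$.

#### 4.1.2 Sessions

A *session* at $s$ recruits a fresh observer and starts at level $0$ with weight $W_0=w$. At level $j\le J$, the stimulus is presented $4^j$ times. With $\hat p_j$ the mean of these responses, set
$$U_j=\mathbf 1\{\hat p_j\ge\mu\},\qquad z_j=2^j|\hat p_j-\mu|,\qquad W_{j+1}=\max\{W_j,\ 2^j(1+z_j)^2\}.$$
The session moves to level $j+1$ with probability $W_j/W_{j+1}$, and otherwise ends. Level $J+1$ is a closing block. With $U_{-1}=0$ and $U_{J+1}=U^\pm$, the session outputs the two numbers
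$$Z^\pm=\sum_{\text{levels } j\text{ reached}}W_j\,(U_j-U_{j-1}). \tag{2}$$

#### 4.1.3 Noisy comparisons

A *poll* at $s$ with allowance $t$ runs sessions one after another. It pays for each recruitment and each level in advance, and stops when it cannot make the next payment. Summing over completed sessions, it answers

- *high* if $\sum(Z^--wq)>C_2\sqrt t$;
- otherwise, *low* if $\sum(Z^+-wq)<-C_2\sqrt t$.

In the remaining case it abstains. The absolute constant $C_2$ is fixed in Lemma 10.

#### 4.1.4 Zooming and output

**Algorithm 1: PAN**

**Input:** target $(\mu,q)$, budgets $(T,n,m)$, level $\alpha\in(0,1/2]$.

**Init:** $\hat I\leftarrow\mathbb I$ and $K\leftarrow\lceil\log_2T\rceil$.

**For** each phase $i=K,K-1,\dots,1$, set $\kappa_i=2i+\lceil\log_2(22/\alpha)\rceil$ and $t_i=4^{-i}T/(22\kappa_i)$, and repeat 22 times:

1. Draw $s$ uniformly in $\hat I$, and run $\kappa_i$ polls at $s$, each with allowance $t_i$.
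2. If more than half answer *high*, set $\hat I\leftarrow\hat I\cap[0,s]$.
3. If more than half answer *low*, set $\hat I\leftarrow\hat I\cap[s,1]$.

**Return** $\hat I$ and its midpoint $\hat s$.

The total price is at most $T$. Hence PAN uses at most $T$ trials and at most $T/w^2=n$ observers. A session contains at most $4b/3+4kb\le m$ trials. All three budgets therefore hold on every run.

### 4.2 Upper Bound

**Theorem 2 (Upper bound).** For every population, PAN satisfies the following.

(i) At every target, $\mathbb P(s_*\in\hat I)\ge1-\alpha$.

(ii) On average over targets,
$$\int_0^1\!\!\int_0^1\mathbb E\big[|\hat I|+|\hat s-s_*|\big]\,d\mu\,dq\le C\sqrt{\log(1/\alpha)}\;\varepsilon_* .$$

(iii) At every target where Assumption 1 holds,
$$\mathbb E\big[|\hat I|+|\hat s-s_*|\big]\le C\,\frac Aa\sqrt{\log(1/\alpha)}\;\varepsilon_* .$$

**Proof sketch.** *Step 1.* The weights make the variance of a session at most a constant times its expected price, for every observer. A poll of allowance $t$ thus has noise of order $\sqrt t$ in every population. This gives validity without estimating a variance.

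*Step 2.* The accuracy of a poll is governed by the expected price of a session. This price can be huge at a given $\mu$. Its integral over $\mu$, however, receives only $\mathcal O(w)$ from each ordinary level.

*Step 3.* Each phase contracts $\hat I$, up to the measure of the stimuli at which polls are unreliable. Integration over $q$ converts this measure into the accuracy of a poll. Early phases are less accurate, but later contractions discount them geometrically.

The full proof is in Appendix B. ∎

**Comparison with ZOOM.** The population analogue of the simple regret is $|H(\hat s)-q|$. If Assumption 1 holds and $|H(s)-q|=\mathcal O(|s-s_*|)$, then (iii) with $n=m=T$ gives expected regret $\mathcal O(\log T/\sqrt T)$. This is within a factor $\sqrt{\log T}$ of the guarantee of ZOOM for one observer.

### 4.3 Lower Bound

**Theorem 3 (Lower bound).** For every strategy that respects the budgets $(T,n,m)$, there is a population $\Pi$ with $\mathcal R(\Pi)\ge c\,\varepsilon_*$. It can be taken to consist of functions $\psi_\theta(s)=\frac12+\frac{s-\theta}4$ with $\theta\in[0,1]$.

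**Proof sketch.** For the first term of (1), we perturb the law of $\theta$ at about $\log T$ scales. An observer tested $\tau$ times is informative mainly about the scale $\tau^{-1/2}$. The Fisher information of all scales together is then $\mathcal O(T)$, while their effects on the quantile add up. The second term is sampling error. The last two come from populations that share many moments on each of many short intervals. The full proof is in Appendix C. ∎

## 5 Consequences for Experiments

Fix $\alpha$. By Theorems 2 and 3, the minimax risk has order $\varepsilon_*$. Accuracy of order $\varepsilon$ is therefore attainable exactly when
$$T\gtrsim\varepsilon^{-2}\log^2(1/\varepsilon),\qquad n\gtrsim\varepsilon^{-2},\qquad m\gtrsim\varepsilon^{-1},\qquad m\log(eT/m)\gtrsim\varepsilon^{-2}.$$
Most sessions can be short, but some must be long. Capping them well below $\varepsilon^{-2}$ trials has an exponential cost in $T$.

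**Corollary 4 (Equal sessions).** If only the total number of trials is limited, the minimax risk has order $\log T/\sqrt T$. Among designs that give all observers the same, predetermined number of trials, it has order $(T\log T)^{-1/4}$, even if stimuli are chosen adaptively and all data are pooled.

**Proof.** For the first claim take $n=m=T$. For the second, a design with $nm\le T$ has $\varepsilon_*\ge n^{-1/2}+(m\log(en))^{-1/2}\ge2(T\log(eT))^{-1/4}$. This order is attained by PAN with $n\asymp\sqrt{T\log T}$, after padding every session to length $m=\lfloor T/n\rfloor$. ∎

The next statement concerns a fixed target and still needs no smoothness.

**Corollary 5 (Almost every target).** Run PAN with all three budgets equal to the largest power of two not exceeding $T$. For every population and every $\delta>0$, at almost every target,
$$\mathbb E|\hat s-s_*|=o\big((\log T)^{2+\delta}/\sqrt T\big).$$

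**Proof.** Let $E_i$ be the expected error at budget $2^i$. By Theorem 2(ii), the series $\sum_i i^{-2-\delta}2^{i/2}E_i$ is integrable over targets. Its terms therefore tend to zero almost everywhere. ∎

**Corollary 6 (Coins).** Let coins have biases drawn from any distribution on $[0,1]$, with quantile function $Q$. Under the same budgets, given $q$, one can compute $\hat Q(q)$ such that $\int_0^1\mathbb E|\hat Q(q)-Q(q)|\,dq\le C\varepsilon_*$.

**Proof.** Given a flip $Y$ of a coin of bias $p$, respond $1$ with probability $7/16+s/4-Y/8$. This simulates $\psi_\theta$ with $\theta=1/4+p/2$. Run PAN with $\mu$ uniform in $[7/16,9/16]$, and use $s_*=1/4+Q(q)/2+4(\mu-1/2)$. ∎

## 6 Conclusion

We have found the minimax error of population threshold estimation as a function of the number of trials, the number of observers and the maximal session length. A percentile of a population costs almost as few trials as the threshold of one observer, provided that session lengths are allowed to vary.

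We did not optimize the constants, and we report no simulations. PAN repeats one stimulus within a session, so it relies on responses being independent and stationary. It would be useful to know whether the same rate can be reached when responses are serially dependent.

## Appendix A. Comparison Between Assumptions

Let $\theta(\psi)$ be the threshold of $\psi$. The Dini condition implies $|\psi(s)-\mu|\ge a_0|s-\theta(\psi)|$ for some $a_0>0$ depending on $\psi$ (Audiffren, ZOOM, Lemma 14).

**Lemma 7.** Suppose that this inequality holds with a common $a_0$, and that $\theta(\psi)$ has a density on $\mathbb I$ with values in $[a,A_0]$, where $a>0$. Then Assumption 1 holds with $A=2A_0/a_0$.

**Proof.** $H$ is the distribution function of $\theta(\psi)$, which gives the first inequality. For the second, $|\psi(s)-\mu|\le u$ forces $|\theta(\psi)-s|\le u/a_0$. ∎

## Appendix B. Upper Bound: Proof of Theorem 2

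If $m<6$, then $\varepsilon_*\ge1/6$ and the theorem is trivial. For (iii), note that Assumption 1 forces $A\ge1$ and $a\le2$. We now assume $m\ge6$.

### B.1 Proof of Lemma 1

*Signs.* Split the responses into $4k$ groups of size $b$. For a group with sum $S$, simulate independent $S'\sim\mathrm{Bin}(b,\mu)$ and $G\sim\mathcal N(0,1)$, and set $B=\operatorname{sign}(S-S'+\sqrt b\,G)$. This gives i.i.d. signs $B_1,\dots,B_{4k}$. Their mean $v=v(p)$ vanishes at $p=\mu$ by symmetry. With $\Phi$ the normal distribution function and $S''\sim\mathrm{Bin}(b-1,p)$,
$$v'(p)=2b\,\mathbb E\Big[\Phi\Big(\frac{S''+1-S'}{\sqrt b}\Big)-\Phi\Big(\frac{S''-S'}{\sqrt b}\Big)\Big]>0 .$$
If $y\le1$, then $\mathbb E(S''-S')^2\le4.5\,b$. So $|S''-S'|\le3\sqrt b$ with probability at least $1/2$, and $v'(p)\ge c\sqrt b$. Moreover, the centered version of $S-S'+\sqrt b\,G$ is sub-Gaussian with variance proxy $3b/2$. Consequently,
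$$\sigma=\mathbf 1\{v\ge0\},\quad |v|\ge c\min(y,1),\quad \mathbb P(B\ne2\sigma-1)\le e^{-y^2/3},\quad 1-v^2\le4e^{-y^2/3}. \tag{3}$$

*Polynomials.* Let $\mathsf T$ be the Chebyshev polynomial of degree $2k$. It is even, and $\mathsf T(\mathrm i/k)$ is real with modulus $\cosh(2k\operatorname{arsinh}(1/k))\ge3$. Hence
$$F(v)=\frac{1-\mathsf T(v)/\mathsf T(\mathrm i/k)}{1+k^2v^2}$$
is an even real polynomial of degree $2k-2$, and its numerator lies in $[2/3,4/3]$ on $[-1,1]$. Let $P(v)=\int_{-1}^vF^2\big/\int_{-1}^1F^2$. The denominator is at least $c/k$, so
$$|P(v)-\mathbf 1\{v\ge0\}|\le\frac{C}{1+k^2v^2}\int_{|v|}^1\frac{k\,du}{1+k^2u^2}\le C_0(1-v^2)F(v)$$
for an absolute constant $C_0$. The last step uses that the integrand decreases, so its average on $[|v|,1]$ is at most $\pi/2$.

Put $P^\pm=P\pm C_0(1-v^2)F=\sum_r a_r^\pm v^r$. These polynomials have degree at most $4k$, bracket $\mathbf 1\{v\ge0\}$ on $[-1,1]$, and take the values $0$ at $-1$ and $1$ at $1$. They are bounded by $C$ on $[-1,1]$, hence by $C(1+\sqrt2)^{4k}$ on the complex unit circle, by Bernstein's growth inequality. Cauchy's estimate gives $\sum_r|a_r^\pm|\le e^{Ck}$.

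*Statistics.* Let $U^\pm=\sum_ra_r^\pm B_1\cdots B_r$. Then $\mathbb EU^\pm=P^\pm(v)$, and (3) gives the first two claims. If all signs equal $2\sigma-1$, then $U^\pm=\sigma$. This fails with probability at most $4ke^{-y^2/3}$, and $|U^\pm|\le e^{Ck}$ always holds. The third claim follows. ∎

### B.2 One session

Fix $s$, and write
$$p=\psi(s),\qquad \sigma=\mathbf 1\{p\ge\mu\},\qquad y_j=2^j|p-\mu| .$$
Let $\Gamma$ be the price of a session. Averaging over the population as well, define $\Lambda(s)=\mathbb E\Gamma/w$ and $H^\pm(s)=\mathbb EU^\pm$. Then $\Lambda\ge w$ and $H^-\le H\le H^+$.

Generate the data of all levels in advance, whether or not they are reached. Let $R_j$ indicate that level $j$ is reached, and let $M_j=R_jW_j$. Conditionally on $p$ and these data,
$$\mathbb P(R_j=1)=w/W_j,\qquad (M_j)\text{ is a martingale of mean }w,\qquad \mathbb EM_j^2=wW_j. \tag{4}$$
Given $p$, the noise $\xi_j=2^j|\hat p_j-p|$ satisfies $\mathbb P(\xi_j\ge x)\le2e^{-2x^2}$, by Hoeffding's inequality. Also $|z_j-y_j|\le\xi_j$.

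**Lemma 8 (Price and bias).** There are non-increasing functions $f,g\ge0$, depending only on $(T,n,m)$, such that
$$\Lambda(s)\le\mathbb Ef(|p-\mu|),\qquad H^+(s)-H^-(s)\le\mathbb Eg(|p-\mu|),\qquad \int_0^1g+\frac1{\sqrt T}\int_0^1f\le C\varepsilon_* .$$

**Proof.** Take for $g$ the bound in Lemma 1. Since $b\ge m/(24k)$, we have $\int_0^1g\le C/(k\sqrt b)\le C/\sqrt{mk}$.

Given $p$, we have $z_j\ge y_j/2$ except with probability $2e^{-y_j^2/2}$. By (4),
$$\mathbb P(R_{j+1}=1\mid p)\le w2^{-j}\,\mathbb E[(1+z_j)^{-2}\mid p]\le Cw2^{-j}(1+y_j)^{-2}.$$
We may therefore take
$$f(u)=2w+C\sum_{j=0}^{J}\frac{2^j}{(1+2^ju)^2}+\frac{CD\,2^{-J}}{(1+2^Ju)^2},$$
which satisfies $\int_0^1f\le C(w+J+1+D/b)$.

Now $w/\sqrt T=1/\sqrt n$ and $J+1\le C\log T$. The choice of $k$ gives $k^{3/2}e^{C_1k}\le e^{(C_1+2)k}\le C\sqrt{T/m}$, so $D/(b\sqrt T)\le C/\sqrt{mk}$. Finally $k\ge c\min(m,\log(eT/m))$, so $1/\sqrt{mk}\le C\varepsilon_*$. ∎

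A poll may be unable to afford the deepest levels. We therefore need a variance bound for every truncation of a session. Fix one of the signs $\pm$, and let $\bar u=\mathbb E[U^\pm\mid p]$. For $0\le l\le J+1$, let $\Gamma_l$ be the part of $\Gamma$ paid up to and including level $l$. Let $Z_l$ be given by (2) with $U_j$ replaced by $\bar u$ for all $j>l$. Thus $Z_l=Z^\pm$ whenever the session does not go beyond level $l$.

**Lemma 9 (Variance is bounded by price).** We have $\mathbb EZ_l=wH^\pm(s)$ and $\mathbb EZ_l^2\le C\,\mathbb E\Gamma_l$.

**Proof.** The mean follows from (4) by telescoping. In the rest of the proof we condition on $p$.

Let $l'=\min(l,J)$ and $e_j=U_j-\sigma$. Let $e_*=\bar u-\sigma$ if $l\le J$, and $e_*=U^\pm-\sigma$ if $l=J+1$. Summation by parts gives
$$Z_l-w\sigma=\sum_{j\le l'}e_j(M_j-M_{j+1})+e_*M_{l'+1}. \tag{5}$$

We first bound the price from below. We have
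$$\mathbb EW_{j+1}\le w+\sum_{i\le j}2^i\,\mathbb E(1+z_i)^2\le\omega_j:=w+C2^j(1+y_j)^2 .$$
By (4) and Jensen's inequality,
$$w\le\omega_j\,\mathbb ER_{j+1}\le\omega_j\,\mathbb ER_j. \tag{6}$$
It follows that
$$\sum_{j\le l'}w2^j(1+y_j)^2e^{-y_j^2/3}\le C\sum_{j\le l'}(w2^j+4^j)\,\mathbb ER_j\le C\,\mathbb E\Gamma_l. \tag{7}$$
In the last step, the terms $w2^j$ with $2^j\le w$ sum to at most $2w^2$, and the others are at most $4^j$.

Consider the sum in (5). By (4), its second moment is
$$w\sum_{j\le l'}\mathbb E\big[e_j^2(W_{j+1}-W_j)\big]\le w\sum_{j\le l'}2^j\,\mathbb E\big[e_j^2(1+z_j)^2\big].$$
If $e_j\ne0$, then $\mu$ lies between $p$ and $\hat p_j$, so $\xi_j=y_j+z_j$. By Cauchy–Schwarz,
$$\mathbb E[e_j^2(1+z_j)^2]\le\mathbb E[(1+\xi_j)^2\mathbf 1\{\xi_j\ge y_j\}]\le Ce^{-y_j^2}.$$
So (7) bounds this second moment by $C\,\mathbb E\Gamma_l$.

The last term of (5) has second moment at most $w\omega_{l'}\mathbb Ee_*^2$, by independence. There are two cases.

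- If $l\le J$, Lemma 1 gives $e_*^2\le Ce^{-y_l^2/3}$. The bound is then at most $Cw^2+Cw2^l(1+y_l)^2e^{-y_l^2/3}$, which is at most $C\,\mathbb E\Gamma_l$ by (7).
- If $l=J+1$, Lemma 1 and (6) give
$$w\omega_J\mathbb Ee_*^2\le e^{C_1k-y_J^2/3}\,\omega_J^2\,\mathbb ER_{J+1}\le Ce^{C_1k}(w^2+b)\,\mathbb ER_{J+1}\le CD\,\mathbb ER_{J+1}\le C\,\mathbb E\Gamma_l .$$

Since $(w\sigma)^2\le w^2\le\Gamma_l$, averaging over $p$ completes the proof. ∎

### B.3 One poll

Call the answer *high* false if $H(s)\le q$, and the answer *low* false if $H(s)\ge q$. An answer that is not false is correct: it implies $s_*\le s$ or $s_*\ge s$, respectively. Define the set of hard stimuli
$$\mathcal S(t)=\Big\{s\in\mathbb I:\ H^-(s)-\frac{C_3\Lambda(s)}{\sqrt t}\le q\le H^+(s)+\frac{C_3\Lambda(s)}{\sqrt t}\Big\}.$$

**Lemma 10.** There are absolute constants $C_2,C_3$ such that a poll with allowance $t$ gives a false answer with probability at most $1/16$. If $s\notin\mathcal S(t)$, it gives a correct answer with probability at least $7/8$.

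**Proof.** Consider an infinite sequence of independent sessions, indexed by superscripts. The poll completes the first $N$ of them, where $N$ is the largest integer with $\sum_{i\le N}\Gamma^{(i)}\le t$. We claim that, with probability at least $15/16$,
$$\Big|\sum_{i\le N}\big(Z^{\pm,(i)}-wH^\pm(s)\big)\Big|\le C_2\sqrt t\quad\text{for both signs.} \tag{8}$$

If $t<w^2+1$, then $N=0$ and (8) is trivial. Otherwise let $l$ be the deepest level that a single session can complete at total price at most $t$. Every completed session has $Z^\pm=Z_l$, and $\Gamma_l\le\min(\Gamma,t)$.

The index $N+1$ is a bounded stopping time, and $\sum_{i\le N+1}\Gamma_l^{(i)}\le2t$. Wald's identity gives $\mathbb E(N+1)\,\mathbb E\Gamma_l\le2t$. By Lemma 9, the martingale $\sum_i(Z_l^{(i)}-wH^\pm(s))$ stopped at $N+1$ has second moment
$$\mathbb E(N+1)\operatorname{Var}Z_l\le Ct .$$
Kolmogorov's maximal inequality now gives (8) for $C_2$ large enough.

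On (8), the answer *high* implies $H^-(s)>q$, and the answer *low* implies $H^+(s)<q$. So no answer is false.

Suppose that $s\notin\mathcal S(t)$. Let $\gamma$ be the distance from $q$ to $[H^-(s),H^+(s)]$, so that $C_3\Lambda/\sqrt t<\gamma\le1$. On (8), the poll answers correctly as soon as $N\ge N_0:=1+\lfloor2C_2\sqrt t/(w\gamma)\rfloor$. By Markov's inequality and $w\le\Lambda$,
$$\mathbb P(N<N_0)\le\frac{N_0w\Lambda}{t}\le\frac{\Lambda^2}t+\frac{2C_2\Lambda}{\gamma\sqrt t}\le\frac1{C_3^2}+\frac{2C_2}{C_3}.$$
This is at most $1/16$ for $C_3$ large enough. ∎

### B.4 Zooming

**Lemma 11.** At every target, $\mathbb P(s_*\notin\hat I)\le\alpha$ and
$$\mathbb E\big[|\hat I|+|\hat s-s_*|\big]\le\frac CT+C\sum_{i=1}^Ki\,4^{-i}\,|\mathcal S(t_i)| ,$$
where $|\mathcal S(t_i)|$ denotes Lebesgue measure.

**Proof.** Polls use fresh observers, so they are independent given the past and the stimulus. In phase $i$, a step has a false majority with conditional probability at most
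$$2^{\kappa_i}16^{-\kappa_i/2}\le\alpha4^{-i}/22 .$$
A union bound proves the coverage.

If $s\notin\mathcal S(t_i)$, Markov's inequality shows that a correct majority occurs with probability at least $1/2$. Let $\ell$ be the current length of $\hat I$. The stimulus falls in the middle half of $\hat I$ and outside $\mathcal S(t_i)$ with probability at least $1/2-|\mathcal S(t_i)|/\ell$. A cut there removes at least $\ell/4$. The expected new length is therefore at most
$$\tfrac{15}{16}\,\ell+\tfrac18|\mathcal S(t_i)| .$$
This holds whether or not $\hat I$ still contains $s_*$.

Let $\ell_i$ be the expected length after phase $i$, with $\ell_{K+1}=1$. Since $(15/16)^{22}\le1/4$, we obtain $\ell_i\le\ell_{i+1}/4+2|\mathcal S(t_i)|$. Hence
$$4^{-i}\ell_i\le4^{-K-1}+2\sum_{j=i}^K4^{-j}|\mathcal S(t_j)|. \tag{9}$$

A correct cut does not increase the distance from $s_*$ to $\hat I$. A false cut increases it by at most the current length. Therefore
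$$\mathbb E|\hat s-s_*|\le\ell_1+\sum_{i=1}^K4^{-i}\ell_{i+1}=4\sum_{i=1}^{K+1}4^{-i}\ell_i .$$
Substituting (9), and using $\mathbb E|\hat I|=\ell_1$, proves the lemma. ∎

### Proof of Theorem 2

Part (i) is in Lemma 11.

For (ii), integrate the indicator of $\mathcal S(t)$ first in $q$, then in $\mu$, then in $s$. The law of $\psi(s)$ does not depend on $\mu$, so Lemma 8 gives
$$\iint|\mathcal S(t)|\,d\mu\,dq\le\iint\Big(H^+-H^-+\frac{2C_3\Lambda}{\sqrt t}\Big)d\mu\,ds\le2\int_0^1g+\frac{4C_3}{\sqrt t}\int_0^1f\le C\sqrt{T/t}\;\varepsilon_*$$
for $t\le T$. We have $\sqrt{T/t_i}\le C2^i\sqrt{i\log(1/\alpha)}$, and $\sum_ii^{3/2}2^{-i}$ converges. Lemma 11 now yields (ii).

For (iii), the second inequality of Assumption 1 implies $\mathbb Eh(|\psi(s)-\mu|)\le A\int_0^1h$ for every non-increasing $h\ge0$, by the layer-cake formula. By Lemma 8, every $s\in\mathcal S(t)$ then satisfies $|H(s)-q|\le CA\sqrt{T/t}\,\varepsilon_*$. The first inequality of Assumption 1 gives $|\mathcal S(t)|\le C(A/a)\sqrt{T/t}\,\varepsilon_*$. We conclude as for (ii). ∎

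## Appendix C. Lower Bound: Proof of Theorem 3

All observers now have the form $\psi_\theta$, with values in $[1/4,3/4]$. Let $G$ and $Q$ be the distribution and quantile functions of $\theta$. If $|\mu-1/2|\le1/16$ and $Q(q)\in[1/4,3/4]$, then
$$s_*=Q(q)+4(\mu-1/2). \tag{10}$$

Suppose that two laws $G,\tilde G$ on $[1/4,3/4]$ produce transcripts within total variation $1/2$ at every target. For $|\mu-1/2|\le1/16$, their expected errors sum to at least $|Q(q)-\tilde Q(q)|/2$. After integration, one of the two populations has
$$\mathcal R\ge\frac1{32}\int|Q-\tilde Q|=\frac1{32}\int|G-\tilde G|. \tag{11}$$

We use the following decomposition of the information. Let $\tau_i$ be the number of trials given to observer $i$, and let $L_i(\theta)$ be the likelihood of that observer's responses.

**Lemma 12.** Let the $\theta_i$ be independent, with laws $\nu_{i,u}$ that are affine in a real parameter $u$. Put $S_i=\partial_u\log\int L_i\,d\nu_{i,u}$. For every strategy, the Fisher information of the transcript is
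$$\mathcal I(u)=\sum_i\mathbb E_uS_i^2,$$
and its law $P_u$ satisfies $\|\partial_uP_u\|_1\le\sqrt{\mathcal I(u)}$.

**Proof.** Include the agent's randomness in the transcript and condition on it. A transcript has probability $\prod_i\int L_i\,d\nu_{i,u}$, and each round changes one factor. So $S_i$ is the sum, over the rounds given to observer $i$, of $\partial_u\log\mathbb P_u(\text{response}\mid\text{past})$. These terms are martingale differences, and the observer of each round is chosen before the response. Hence the $S_i$ are orthogonal. The last claim is Cauchy–Schwarz. ∎

It suffices to obtain the terms of (1) separately.

### Step 1. The number of observers

Put mass $\frac12\pm\frac1{8\sqrt n}$ at $\theta=1/4$ and the rest at $\theta=3/4$. Even if all $n$ parameters are revealed, the Kullback–Leibler divergence between the two cases is at most $4/15$. By Pinsker's inequality and (11), $\mathcal R\ge c/\sqrt n$ for one of them.

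### Step 2. The total number of trials

Since $n\le T$, Step 1 covers bounded $T$. We assume that $T$ is large.

*The prior.* Let $L=\lfloor\frac14\log_2T\rfloor$ and $\eta=\sqrt{L/T}$. Consider the half-open dyadic intervals $I\subset[1/4,3/4)$ of lengths $2^{-j}$, $2\le j\le L+1$. Let $\phi_I(\theta)=\operatorname{dist}(\theta,I^c)/|I|$, and define
$$G_x(\theta)=\theta+\sum_Ix_I\phi_I(\theta),\qquad |x_I|\le\eta .$$
For large $T$ we have $2^{L+2}\eta L\le1/2$. So $G_x$ is a distribution function on $[0,1]$ with density in $[1/2,3/2]$. It fixes $1/4$ and $3/4$, and its quantile function satisfies $|Q_x(q)-q|\le\eta L$.

Draw the $x_I$ independently with density $\eta^{-1}\cos^2(\pi x/2\eta)$ on $[-\eta,\eta]$. This density has Fisher information $\pi^2/\eta^2$. Call the joint density $\lambda$. It does not depend on the target.

*Information along a chain of intervals.* Fix a target with $|\mu-1/2|\le1/16$ and $q\in(1/4,3/4)$. Let $v$ be the indicator vector of the $L$ intervals containing $q$, and let $\phi^q=\sum_{I\ni q}\phi_I$. Then $G_{x+uv}=G_x+u\phi^q$. We show that the scores in direction $v$ satisfy
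$$|S_i|\le C\sqrt{\tau_i}\quad\text{on every transcript.} \tag{12}$$

This is clear if $\tau_i=0$. Otherwise write $\tau=\tau_i$ and $\rho=L_i/\int_0^1L_i$. The density of $\theta$ is at least $1/2$, so
$$|S_i|\le2\sum_{I\ni q}\Big|\int\phi_I'\,\rho\Big| .$$
Each factor of $L_i$ is affine in $\theta$, with slope $\pm1/4$ and values at least $1/4$. Hence $(\log\rho)''\ge-\tau$.

Take $\theta\in[1/4,3/4]$, and put $\beta=|(\log\rho)'(\theta)|$ and $h=1/(4\sqrt\tau)$. At distance $u\le h$ from $\theta$ in the uphill direction, $\rho$ is at least
$$\rho(\theta)e^{\beta u-\tau u^2/2}\ge\rho(\theta)\beta u/2 .$$
Since $\rho$ integrates to one, $|\rho'(\theta)|=\beta\rho(\theta)\le4/h^2=64\tau$.

For $|I|=2^{-j}$, a direct bound and an integration by parts now give
$$\Big|\int\phi_I'\rho\Big|\le\min\big(2^j,\ 64\tau2^{-j}\big).$$
Summing the two geometric series proves (12). By Lemma 12, the information in direction $v$ is at most $C\,\mathbb E\sum_i\tau_i\le CT$, at every $x$.

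*Shifting the prior.* Let $P_x$ be the law of the transcript under $G_x$. Consider the joint laws
$$\mathsf P_u=\lambda(x+uv)\,dx\;P_{x+uv}$$
of $x$ and the transcript, taken to be zero where $\lambda(x+uv)=0$. We have
$$\|\partial_u\mathsf P_u\|_1\le\pi\sqrt L/\eta+\sqrt{CT}\le C\sqrt T .$$
So $\mathsf P_0$ and $\mathsf P_\delta$ are within total variation $1/2$ for $\delta=c/\sqrt T$.

Let $x$ and $x+\delta v$ both lie in the support of $\lambda$. The function $\phi^q$ is $2^{L+2}$-Lipschitz, so
$$G_{x+\delta v}(Q_x(q))-q=\delta\,\phi^q(Q_x(q))\ge\delta\big(\phi^q(q)-1\big).$$
The densities are at most $3/2$. By (10), the two values of $s_*$ therefore differ by at least $\frac23\delta(\phi^q(q)-1)$.

The Bayes error $\mathcal B(\mu,q)$ is the mean of $|\hat s-s_*(x)|$ under $\mathsf P_0$. By a change of variables, it is also the mean of $|\hat s-s_*(x+\delta v)|$ under $\mathsf P_\delta$. Add the two expressions and apply the triangle inequality under $\mathsf P_0\wedge\mathsf P_\delta$, which has mass at least $1/2$. This gives
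$$\mathcal B(\mu,q)\ge\frac\delta6\big(\phi^q(q)-1\big). \tag{13}$$
Finally, $\int_{1/4}^{3/4}\phi^q(q)\,dq=L/8$. Integrating (13) over targets shows that the prior mean of $\mathcal R$ is at least $cL/\sqrt T$. Some population therefore has $\mathcal R\ge c\log T/\sqrt T$.

*Remark.* At the target $(1/2,1/3)$, we have $\phi^q(q)=L/3$, and all these populations satisfy Assumption 1 with $a=1/2$ and $A=12$. By (13), the logarithm in Theorem 2(iii) is also necessary.

### Step 3. The length of the sessions

In this step, let
$$k=\min\{m,\lceil\log_2(4T/m)\rceil\},\qquad h=\frac1{4\lceil\sqrt{m/k}\,\rceil}.$$
Then $h\ge\frac18\sqrt{k/m}$ and $h^2m\le k/16$.

*The populations.* Define $\chi$ on $[-1,1]$ by $\chi(\cos\varphi)=\operatorname{sign}\sin((k+2)\varphi)$ for $0\le\varphi\le\pi$. It is orthogonal to every polynomial $P$ of degree at most $k$. Indeed, $P(\cos\varphi)\sin\varphi$ is a sine polynomial of degree at most $k+1$, while the square wave has only frequencies that are multiples of $k+2$.

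Partition $[1/4,3/4]$ into cells of length $2h$. To draw $\theta$, choose a cell uniformly and add $hz$ to its center, where $z$ has law
$$\nu_u=\tfrac12\delta_0+\tfrac14\big(1+u\chi(z)\big)\,dz\ \text{ on }[-1,1],\qquad u\in[-1,1].$$
Call the resulting distribution function $G_u$.

A primitive of $\chi$ has slope $\pm1$ on $k+2$ pieces of total length $2$. A piece of length $d$ contributes at least $d^2/4$ to its $L^1$ norm, so this norm is at least $1/(k+2)$. Therefore
$$\int|G_1-G_{-1}|\ge\frac h{2(k+2)}\ge\frac c{\sqrt{mk}}. \tag{14}$$

*Information per trial.* Reveal the cell of every observer. Fix observer $i$, and condition on the cells, the agent's randomness, and the parameters and response noise of all other observers. Observer $i$ then faces a deterministic strategy that stops after $\tau\le m$ trials.

Let $\mathbb E_\circ$ denote expectation when this observer has $z=0$. Let $p_t$ be the corresponding success probability at the observer's $t$-th trial, and $Y_t$ the response. Under $\mathbb E_\circ$, the variables
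$$\zeta_t=\frac{Y_t-p_t}{4p_t(1-p_t)}$$
are martingale differences with conditional variance at most $1$. The likelihood ratio of $z$ against $0$ is
$$\prod_{t\le\tau}(1-hz\zeta_t)=\sum_{r=0}^m(-hz)^rE_r(m),$$
where $E_r(t)$ is the $r$-th elementary symmetric polynomial in $\zeta_1,\dots,\zeta_{\min(t,\tau)}$.

We have $\mathbb E_\circ E_1(t)^2\le\mathbb E_\circ\tau$ and
$$E_{r+1}(t)-E_{r+1}(t-1)=\mathbf 1\{t\le\tau\}\,\zeta_t\,E_r(t-1).$$
Orthogonality of the increments and induction on $r$ give
$$\mathbb E_\circ E_{r+1}(t)^2\le\frac{t^r}{r!}\,\mathbb E_\circ\tau .$$

Let $V(u)$ be the likelihood ratio integrated against $\nu_u$. The atom at $0$ gives $V(u)\ge1/2$ and $\mathbb E_\circ\tau\le2\,\mathbb E_u\tau$. By the orthogonality of $\chi$, only powers of $z$ above $k$ contribute to $V'(u)$. For $r\ge k$ we have $(h^2m)^r/r!\le(e/16)^r\le4^{-r}$. Hence
$$\big(\mathbb E_\circ V'(u)^2\big)^{1/2}\le\frac h2\sqrt{\mathbb E_\circ\tau}\sum_{r\ge k}\Big(\frac{(h^2m)^r}{r!}\Big)^{1/2}\le h2^{-k}\sqrt{\mathbb E_\circ\tau}.$$
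It follows that
$$\mathbb E_uS_i^2=\mathbb E_\circ\big[V'(u)^2/V(u)\big]\le4^{1-k}h^2\,\mathbb E_u\tau .$$

Remove the conditioning and sum over observers. Lemma 12 gives
$$\mathcal I(u)\le4^{1-k}h^2T\le2^{-k}T/m .$$
If $k=\lceil\log_2(4T/m)\rceil$, this is at most $1/4$. If $k=m$, the likelihood ratio has degree at most $k$ in $z$, so $\mathcal I(u)=0$. In both cases, the transcripts at $u=-1$ and $u=1$ are within total variation $1/2$. By (11) and (14), one of the two populations has
$$\mathcal R\ge\frac c{\sqrt{mk}}\ge c\Big(\frac1{\sqrt{m\log(eT/m)}}+\frac1m\Big).$$

The largest of the bounds in Steps 1–3 is at least $c\,\varepsilon_*$. ∎
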